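# An Exact Test for Nonlinear Switching Equilibria in Linear Regulator Games with Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gurpegui, Tomar and Tanaka obtain linear feedback Nash equilibria of general-sum linear regulator games from vector-valued equations. This paper determines when such an equilibrium is the only one among bang-bang laws whose switching surfaces may depend on the state and are crossed transversally by all admissible trajectories. The answer is an explicit test on the solution of the vector equations. For a finite horizon, the test is necessary and sufficient if the input matrix has independent columns and the linear equilibrium switches one input at a time, at simple zeros of its gradient. Under these hypotheses, one switch with nonzero externalities in both directions already yields a continuum of nonlinear equilibria. For an infinite horizon, with nonzero input gradients and with independent inputs fewer in number than the states, the same test decides whether a stabilizing linear equilibrium can be altered away from the origin. This decision problem is NP-hard for two players. In a three-state example, the equilibria missed by the vector equations are cheaper, or more expensive, for both players by an arbitrarily large factor.

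## I. Introduction

The linear regulator (LR) problem combines a positive linear system, a linear cost and input bounds proportional to the state. Its optimal policy is linear even when nonlinear policies are allowed [2], so one vector equation solves the whole problem. Gurpegui, Tomar and Tanaka [1] extended these equations to general-sum games. Their finite-horizon result is a sufficient condition for equilibrium, and their infinite-horizon converse concerns constant linear gains. This leaves open whether the vector equations still account for all equilibria once nonlinear feedback is admitted.

Additional equilibria are familiar in other dynamic games. Scalar infinite-horizon linear-quadratic games can have a continuum of nonlinear ones [3], [4], and the symmetric equilibria of a scalar public-good game, including discontinuous ones, are characterized in [5]. A degenerate feedback equilibrium can coexist with other closed-loop equilibria [6], and stock-dependent equilibria occur in a discrete-time climate game with linear damages [7]. Strategies with memory give further equilibrium payoffs [8]. Closest to our setting are the bang-bang examples of Olsder [9], the game on the line of Cardaliaguet and Plaskacz [10], and the treatment of scalar games as conservation laws by Bressan and Shen [11]. In higher dimension the Hamilton–Jacobi system of a game is generically ill posed [12]. We know of no earlier necessary and sufficient uniqueness test for bang-bang feedback in arbitrary dimension.

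We keep the bang-bang gains of [1] and allow the switching times to depend on the state. A joint reversal of several inputs changes the Hamiltonian of player $i$ by an amount $G_i$, of which $g_i>0$ is due to that player's own inputs. The reversal can be sustained when every participating player has $G_i\ne0$ and
$$\sum_{i:\,G_i>0}\frac{g_i}{G_i}<1 .$$
Our contributions are the following.

- **C1.** For a finite horizon and a simple solution (Definition 1), the linear equilibrium is unique in our class if no reversal passes this test. If one passes and the input columns are independent, there is a continuum of nonlinear equilibria (Theorem 3).
- **C2.** Under the same hypotheses, any switch with nonzero externalities in both directions destroys uniqueness. In pollution games every switch does so (Corollaries 4 and 5).
- **C3.** For an infinite horizon, a simple solution and independent inputs fewer in number than the states, the test is exact among stationary rules that agree with the linear one near the origin. Evaluating it is NP-hard (Theorem 6 and Corollary 7).
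- **C4.** Even when the vector equations have exactly one solution, its cost bounds the other equilibrium costs within no universal factor, from above or below (Theorem 8).

### A. Notation

Vector inequalities and absolute values are entrywise, and $\mathbf 1$ is the all-ones vector. We write $\nabla$ for the gradient in $x$ and $D$ for the differential in all variables. A function on a subset of Euclidean space is $C^1$, or smooth, if it is locally the restriction of such a function on the ambient space.

## II. Preliminaries

The game of [1] has $N\ge2$ players, a horizon $T\in(0,\infty]$ and dynamics
$$\dot x=Ax+Bu,\qquad |u|\le Ex,\qquad x\in\mathbb R^n_+ . \tag{1}$$
The columns of $B$ are $b_1,\dots,b_m$, and $E\ge0$ has no zero row. The inputs are partitioned into nonempty sets $I_1,\dots,I_N$. Player $i$ chooses those in $I_i$ and minimizes
$$\int_t^T\Big(s_i^\top x+\sum_{k\in I_i}r_ku_k\Big)\,dt'. \tag{2}$$
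Throughout we impose the standing hypotheses of [1].

**Assumption 1.** The matrix $A-|B|E$ is Metzler, and $s_i^\top x>\sum_{k\in I_i}|r_k|(Ex)_k$ for all $i$ and all nonzero $x\ge0$.

Solutions of (1) are called *admissible*. They remain in the orthant, and their positive coordinates remain positive. Each running cost is at least a positive multiple of $\mathbf 1^\top x$.

A *profile* $d\in\{-1,1\}^m$ prescribes $u_k=d_k(Ex)_k$. Let $\ell_i^d$ be the resulting running cost, and put
$$A_d=A+B\operatorname{diag}(d)E,\qquad \mathcal L_dV=\partial_tV+(A_dx)^\top\nabla V .$$
The Hamilton–Jacobi conditions for $V=(V_1,\dots,V_N)$ are
$$\mathcal L_dV_i+\ell_i^d=0, \tag{3}$$
$$d_k\,(r_k+b_k^\top\nabla V_i)\le0\qquad(k\in I_i). \tag{4}$$
For $V_i=P_i:=p_i(t)^\top x$ with $p_i(T)=0$, these are the coupled differential equations of [1, Thm. 2]. For constant $p_i$ they are the algebraic equations of [1, Thm. 3]. The quantities $r_k+b_k^\top p_i$, $k\in I_i$, are the *input gradients*. We denote the associated profile by $d^*$ and take it right-continuous in time.

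**Definition 1 (Simple solution).** For $T<\infty$, a solution $p$ is *simple* if its input gradients are nonzero on $[0,T]$ except at finitely many *switching times* in $(0,T)$, at each of which exactly one gradient vanishes, with nonzero derivative. For $T=\infty$, it is *simple* if no input gradient vanishes and $A_{d^*}$ is Hurwitz.

If $k\in I_i$, the sign $d_k$ enters $\dot p_i$ only multiplied by the $k$th input gradient. Hence $\dot p_i$ does not depend on $d_k$ when that gradient vanishes, and the derivative in Definition 1 is well defined.

## III. Problem Formulation

For $T<\infty$ let $\Omega=[0,T]\times(\mathbb R^n_+\setminus\{0\})$, with points $z=(t,x)$. For $T=\infty$ let $\Omega=\mathbb R^n_+\setminus\{0\}$ and $z=x$, so that all rules are stationary. A $C^1$ function $\theta$ is *transversal* if $\mathcal L_d\theta>0$ for every profile $d$.

**Definition 2 (Switching rule).** A map $d:\Omega\to\{-1,1\}^m$ is a *switching rule* if every point has a neighborhood, carrying finitely many transversal functions $\theta_j$, on which $d(z)$ depends only on the set $\{j:\theta_j(z)\ge0\}$. The neighborhood with these functions is a *chart*. Rules that differ only at $t=T$ are identified.

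The linear law $d^*$ of a simple solution is a switching rule, with functions $t-t_*$ at its switching times $t_*$.

Admissible velocities are convex combinations of the vectors $A_dx$, so transversal functions increase strictly along admissible trajectories. Along any such trajectory a switching rule is therefore right-continuous and, by compactness, changes finitely often in bounded time. The closed loop thus has exactly one solution from each point, obtained by holding the current profile until it changes. This remains true when one player replaces its entries of $d$ by arbitrary measurable functions of time with values in $[-1,1]$.

**Definition 3 (Switching equilibrium).** A switching rule is a *switching equilibrium* if no such replacement lowers the deviating player's cost from any $z\in\Omega$.

**Remark 1.** These replacements include every feedback deviation that generates an admissible trajectory. A switching equilibrium is thus a feedback Nash equilibrium in the sense of [1, Def. 2]. No sliding modes or generalized solutions are involved.

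We use the standard verification argument [13] in the following form.

**Lemma 1.** *Let $d$ be a switching rule.*

*(a) Let $V$ be continuous on $\Omega$. Suppose each point has a chart in which, off the zero sets of the $\theta_j$, $V$ is $C^1$ and satisfies (3)–(4) with the profile $d(z)$. If $T<\infty$, suppose $V(T,\cdot)=0$. If $T=\infty$, suppose $V(x)\to0$ as $x\to0$ and all closed-loop trajectories tend to $0$. Then $d$ is a switching equilibrium with costs $V$.*

*(b) If $d$ is a switching equilibrium, then (3)–(4) hold on every open subset of $\{x>0\}$ on which $d$ is constant and the costs are $C^1$.*

*Proof.* (a) Let only player $i$ deviate. Between exceptional times, which are finite in number on bounded intervals, $V_i$ is locally absolutely continuous along the trajectory, and almost everywhere
$$\frac{dV_i}{dt}+s_i^\top x+\sum_{k\in I_i}r_ku_k=\sum_{k\in I_i}(r_k+b_k^\top\nabla V_i)\big(u_k-d_k(Ex)_k\big)\ge0 .$$
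Equality holds if the player follows $d$. Integration and continuity of $V_i$ prove the claim for $T<\infty$. For $T=\infty$, a deviation of finite cost has $\int\mathbf 1^\top x<\infty$. Hence $V_i(x(t))\to0$ along a sequence of times tending to infinity, which suffices.

(b) Equation (3) follows by differentiating the cost along the closed loop. If player $i$ reverses input $k\in I_i$ for a time $\eta$ and then follows $d$, its cost changes by $-2\eta\,d_k(r_k+b_k^\top\nabla V_i)(Ex)_k+o(\eta)$. This gives (4). ∎

Now fix a simple solution $p$. Call $z$ *regular* if $x>0$ and, when $T<\infty$, $t\in(0,T)$ is not a switching time. Reversing input $k$ changes the Hamiltonian of player $i$ by
$$g_{ik}(z)=-2d_k^*\,(Ex)_k\cdot\begin{cases}r_k+b_k^\top p_i,&k\in I_i,\\ b_k^\top p_i,&k\notin I_i.\end{cases}$$
At regular points, $g_{ik}>0$ for $k\in I_i$. For a nonempty set $S$ of inputs, let $d^S$ be $d^*(z)$ with the entries in $S$ reversed, and put
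$$g_i=\sum_{k\in S\cap I_i}g_{ik},\qquad G_i=\sum_{k\in S}g_{ik}.$$
At regular points $G_i=\mathcal L_{d^S}P_i+\ell_i^{d^S}$. Player $i$ is *active* if $S\cap I_i\ne\emptyset$.

**Definition 4 (Self-enforcing set).** The set $S$ is *self-enforcing* at a regular point if $G_i\ne0$ for every active player and
$$\rho:=\sum_{i\text{ active},\ G_i>0}\frac{g_i}{G_i}<1. \tag{5}$$

**Remark 2.** With one active player, $\rho=1$. With two, write $G_i=g_i+h_i$, where $h_i$ is the effect of the other player's reversal. Then $S$ is self-enforcing in exactly three cases:

1. Both gain: $h_1<-g_1$ and $h_2<-g_2$.
2. One gains while harming the other: $h_1<-g_1$ and $h_2>0$, or the reverse.
3. Both are harmed enough: $h_1,h_2>0$ and $h_1h_2>g_1g_2$.

## IV. Main Results

### A. Joint Switches

Let $z$ be regular, and let $\theta$ be transversal near $z$ with $\theta(z)=0$. Integration along characteristics gives a unique local $C^1$ solution $Q$ of (3) for the profile $d^S$ with $Q=P$ on $\{\theta=0\}$. It is smooth if $\theta$ is. For $\theta<0$, it is the cost of playing $d^S$ up to the surface and $d^*$ afterwards.

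**Lemma 2.** *(a) If $Q$ satisfies (4) for $d^S$ at $z$, then $S$ is self-enforcing at $z$.*

*(b) Let $S$ be self-enforcing at $z$ and let $B$ have full column rank. If $T=\infty$, assume also that $A_{d^*}x\notin\operatorname{range}B$. Then there is an affine $\theta$, transversal near $z$ and with $\mathcal L_{d^*}\theta(z)=1$, for which $Q$ satisfies (4) for $d^S$ strictly at $z$.*

*Proof.* All quantities are evaluated at $z$. Scale $\theta$ so that $\mathcal L_{d^*}\theta=1$, and put
$$c_k=2d_k^*(Ex)_k\,b_k^\top\nabla\theta .$$
Reversing any set $S'$ gives $\mathcal L_{d^{S'}}\theta=1-\sum_{k\in S'}c_k$. Transversality is therefore equivalent to
$$\sum_k\max(c_k,0)<1. \tag{6}$$
Let $\Delta=1-\sum_{k\in S}c_k>0$. The function $Q_i-P_i$ vanishes on the surface and satisfies $\mathcal L_{d^S}(Q_i-P_i)=-G_i$. This gives the classical jump relation of Rankine–Hugoniot type,
$$DQ_i=DP_i-(G_i/\Delta)\,D\theta . \tag{7}$$
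Condition (4) for $d^S$ becomes
$$g_{ik}+\frac{G_ic_k}{\Delta}\le0\quad(k\in I_i\cap S),\qquad g_{ik}+\frac{G_ic_k}{\Delta}\ge0\quad(k\in I_i\setminus S). \tag{8}$$

(a) Since $g_{ik}>0$ for $k\in I_i$, the first inequality forces $G_i\neq0$ for active players. If $G_i>0$, it gives $-c_k\ge\Delta g_{ik}/G_i$ for $k\in I_i\cap S$. Summing and using (6),
$$\Delta\rho\le\sum_{k\in S}\max(-c_k,0)=\Delta-1+\sum_{k\in S}\max(c_k,0)<\Delta .$$

(b) Let $\rho'$ be the sum of $g_i/|G_i|$ over the active players with $G_i<0$. Choose $\lambda>1$ with $\lambda\rho<1$, and set
$$\Delta=\frac1{1+\lambda\rho'-\lambda\rho},\qquad c_k=-\frac{\lambda\Delta g_{ik}}{G_i}\quad(k\in I_i\cap S),\qquad c_k=0\quad(k\notin S).$$
Then $1-\sum_{k\in S}c_k=\Delta$ and $\sum_k\max(c_k,0)=\lambda\Delta\rho'<1$. The left-hand sides in (8) equal $(1-\lambda)g_{ik}<0$ and $g_{ik}>0$, respectively.

Since the $b_k$ are independent and $Ex>0$, some vector $\nabla\theta$ realizes these $c_k$. The normalization $\mathcal L_{d^*}\theta=1$ is met by choosing $\partial_t\theta$ if $T<\infty$, and by also prescribing $(A_{d^*}x)^\top\nabla\theta=1$ if $T=\infty$. ∎

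**Remark 3.** The surface lets each player influence how long the reversal lasts. A player who gains reverses its inputs to delay the crossing, and a player who loses does so to hasten it. The influence of the former can be made arbitrarily large. The latter share a total influence of less than one, of which player $i$ needs $g_i/G_i$.

### B. Finite Horizon

The next theorem shows that this local condition decides global uniqueness.

**Theorem 3.** *Let $T<\infty$ and let $p$ be a simple solution.*

*(a) If no set is self-enforcing at any regular point, then $d^*$ is the only switching equilibrium.*

*(b) If some set $S$ is self-enforcing at a regular point and $B$ has full column rank, then there is a continuum of switching equilibria with distinct, continuous, piecewise smooth cost functions. In each of them, the cost of every active player is nonlinear in $x$.*

*Proof of (a).* By Lemma 1, $d^*$ is a switching equilibrium. Let $d$ be another one, with costs $V$, so that
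$$Z=\{z\in\Omega:\ t<T,\ d(z)\ne d^*(z)\}$$
is nonempty. We construct a self-enforcing set.

*Step 1: the last disagreement.* Follow the $d^*$-trajectory from a point of $Z$, and let $z^*$ be its last point in the closure $\bar Z$. Take a common chart for $d$ and $d^*$ at $z^*$. After shrinking it, we may assume that all its functions vanish at $z^*$. If $z^*$ has time $T$, include $t-T$ among them.

Let the *cell* $C_J$ consist of the points of the chart at which $\{j:\theta_j\ge0\}=J$. Each cell lies in $Z$ or misses $Z$. Along admissible trajectories in the chart, $J$ can only grow. A trajectory starting sufficiently near $z^*$ reaches either time $T$ or the *top cell*, where all $\theta_j\ge0$, while it is still near $z^*$.

We claim that $V=P$ at the points so reached. This is clear at time $T$. If $z^*$ has time less than $T$, its $d^*$-trajectory runs in the top cell for a short time, so that cell misses $Z$. The remainder of this trajectory is compact and disjoint from $\bar Z$. Hence the $d^*$-trajectories from top-cell points near $z^*$ never meet $Z$. They are therefore also the closed-loop trajectories of $d$, which proves the claim.

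Among the cells in $Z$ whose closure contains $z^*$, choose $C_J$ with $J$ maximal, and let $d'$ be the value of $d$ on it. Near $z^*$, all cells with strictly larger index sets miss $Z$. Consequently, if a closed-loop trajectory starts in $C_J$ near $z^*$, then $V=P$ at the point where it leaves $C_J$.

*Step 2: a smooth piece of the exit surface.* Arbitrarily near $z^*$, the cell $C_J$ contains an open set with $x>0$. To see this, move a point of $C_J$ slightly forward along a trajectory, so that $\theta_j>0$ for $j\in J$, and then perturb it.

On such an open set, the times at which the flow of the constant profile $d'$ meets the surfaces $\{\theta_j=0\}$, $j\notin J$, are $C^1$ functions. There are finitely many, so one of them equals their minimum on a smaller open set. The exit points from this set form a relatively open piece $\Sigma$ of one surface $\{\theta_j=0\}$. On $\Sigma$ we have $x>0$, $t>0$ and $V=P$. On a one-sided neighborhood preceding $\Sigma$, the rule equals $d'$ and differs from $d^*$.

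*Step 3: the jump.* Suppose $\Sigma$ contains a regular point $z$. Then $d'=d^S$ for a nonempty $S$, and just before $\Sigma$, near $z$, the costs $V$ coincide with the function $Q$ of Lemma 2. By Lemma 1(b) and continuity, $Q$ satisfies (4) at $z$. By Lemma 2(a), $S$ is self-enforcing.

Otherwise a piece of $\Sigma$ lies in a hyperplane $t=t_*$, where $t_*$ is $T$ or a switching time. Just before this piece, $V_i=\hat p_i(t)^\top x$, where $\hat p$ solves the affine differential equation given by (3) for $d'$, with $\hat p(t_*)=p(t_*)$. By Lemma 1(b), $d'$ agrees with $d^*(t_*-)$ in every input whose gradient is nonzero at $t_*$.

At most one input $k\in I_i$ remains. The derivative of $\hat p_i$ at $t_*$ does not depend on $d'_k$, so it equals $\dot p_i(t_*)$. The $k$th gradients of $\hat p$ and $p$ thus have the same sign just before $t_*$. Lemma 1(b) now gives $d'=d^*(t_*-)$, a contradiction. ∎

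*Proof of (b).* We insert a thin lens in which $d^S$ is played, and then correct the earlier switching times.

*Step 1: the lens.* Let $S$ be self-enforcing at $z_0$, and take $\theta$ and $Q$ from Lemma 2(b). Let $\Phi$ be the flow in $(t,x)$ of the constant profile $d^*(z_0)$. Choose a small open disc $Y$ around $z_0$ in the hyperplane $\{\theta=0\}$, and use coordinates
$$z=\Phi_\sigma(y),\qquad y\in Y,\quad|\sigma|<\eta,$$
on a box $U$. At $z_0$ we have $D\sigma=D\theta$. We take $U$ so small that its closure consists of regular points, and that on this closure $\sigma$ is transversal and $Q$ satisfies (4) strictly for $d^S$.

Let $\chi\ge0$ be smooth and compactly supported in $Y$, with $\chi(z_0)=1$. For small $\varepsilon>0$, the function $\sigma+\varepsilon\chi(y)$ is also transversal. Prescribe $d^S$ on
$$\Lambda_\varepsilon=\{-\varepsilon\chi(y)\le\sigma<0\},$$
and, for now, $d^*$ elsewhere.

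*Step 2: the costs before the lens.* Define
$$w_i(\varepsilon,y)=(Q_i-P_i)\big(\Phi_{-\varepsilon\chi(y)}(y)\big).$$
This function is smooth, and it vanishes if $\varepsilon=0$ or $y\notin\operatorname{supp}\chi$. By (7),
$$w_i(\varepsilon,z_0)=\varepsilon G_i/\Delta+O(\varepsilon^2). \tag{9}$$
For small $Y$ each orbit of $\Phi$ meets $Y$ at most once, so the coordinates extend to the whole backward tube $\sigma<\eta$. Set
$$V_i=\begin{cases}Q_i&\text{on }\Lambda_\varepsilon,\\ P_i+w_i(\varepsilon,y)&\text{on the part }\sigma<-\varepsilon\chi(y)\text{ of the tube},\\ P_i&\text{elsewhere}.\end{cases} \tag{10}$$
We use this formula back to the last switching time before $z_0$, or back to $t=0$ if there is none. There $V$ is continuous, is smooth off the switching surfaces and satisfies (3). Outside the lens, $\nabla V_i=p_i+O(\varepsilon)$ uniformly, and $V=P$ at all times after $U$. So (4) holds for small $\varepsilon$, except possibly near that earlier switching time.

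*Step 3: passing a switching time.* Let input $k\in I_i$ switch at $t_*$, with profile $d^-$ before and $d^+$ after. Continue the corresponding two pieces $P^\pm$ of $P$ to all times by their affine differential equations. Suppose that, for $t$ near $t_*$, we have a solution $W^+$ of (3) for $d^+$ that is smooth in $(\varepsilon,t,x)$ and equals $P^+$ whenever $\varepsilon=0$ or $x$ is outside a fixed compact subset of $\mathbb R^n$. At the last switching time before $z_0$, Step 2 supplies $W^+=P^++w$.

At $\varepsilon=0$, the function $\gamma^+=r_k+b_k^\top\nabla W_i^+$ has a simple zero at $t_*$. By the implicit function theorem and compactness, for small $\varepsilon$ it has a unique nearby zero $t=\tau(\varepsilon,x)$. The function $\tau$ is smooth and equals $t_*$ if $\varepsilon=0$ or $x$ is large. In particular, $t-\tau$ is transversal.

Move the switch to the graph of $\tau$, and let $W^-$ solve (3) for $d^-$ with $W^-=W^+$ on that graph. Each $d^-$-orbit crosses the graph exactly once. Hence $W^-$ is smooth for $0\le t\le T$, and it equals $P^-$ if $\varepsilon=0$ or $x$ is outside a larger compact set. Use $W^-$ as the cost before the graph and $W^+$ after it.

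On the graph $\gamma^+=0$, so $W_i^+$ also satisfies (3) for $d^-$ there. The functions $W_i^\pm$ thus have the same tangential derivatives and the same derivative along the transversal $d^-$-flow. It follows that $\gamma^-=r_k+b_k^\top\nabla W_i^-$ vanishes on the graph too. On a fixed time interval around $t_*$, both $\partial_t\gamma^+$ and $\partial_t\gamma^-$ have the sign of the unperturbed derivative. Therefore (4) holds for input $k$ on both sides of the graph. The other inequalities in (4) are uniformly strict near $t_*$, and all of them are uniformly strict away from the switching times.

The function $W^-$ has the properties required of $W^+$ at the preceding switching time. After finitely many repetitions we reach $t=0$, and Lemma 1(a) gives a switching equilibrium for every small $\varepsilon>0$.

By (9), distinct small values of $\varepsilon$ give distinct costs. At a fixed time shortly before $U$, the function $V_i-P_i$ of an active player vanishes for large $x$ but not identically. So $V_i$ is not linear. ∎

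The test is typically passed next to the isolated switches studied in [1].

**Corollary 4.** *Let $T<\infty$, let $p$ be simple and let $B$ have full column rank. Suppose input $k\in I_i$ switches at $t_*$, and some player $j\ne i$ has an input $l$ with*
$$b_k^\top p_j(t_*)\ne0,\qquad b_l^\top p_i(t_*)\ne0 .$$
*Then there is a continuum of nonlinear switching equilibria.*

*Proof.* Fix $x>0$ and take $S=\{k,l\}$. As $t\to t_*$, we have $g_{ik}\to0$, while $g_{il}$ has a nonzero limit. Thus $G_i\ne0$ and $g_i/G_i\to0$.

Since $d_k^*$ changes sign, $g_{jk}$ has nonzero one-sided limits of opposite signs. On the side where the limit is positive, $G_j>0$ and $g_j/G_j=g_{jl}/(g_{jl}+g_{jk})$ has a limit below one. Hence $S$ is self-enforcing on that side near $t_*$, and Theorem 3(b) applies. ∎

**Corollary 5 (Pollution games).** *Let $T<\infty$, let $p$ be simple, let $B\ge0$ have full column rank, and let all $r_k<0$. Then $d^*$ is the only switching equilibrium if and only if it never switches and there are no $S\neq\emptyset$ and $x>0$ with $G_i(0,x)<0$ for every active player.*

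*Proof.* Assumption 1 gives $p_i(t)>0$ for $t<T$, so Corollary 4 applies at every switch.

If there is no switch, then $d^*=\mathbf 1$ and $g_{ik}\le0$ for $k\notin I_i$. Thus $G_i\le g_i$, and any active player with $G_i>0$ contributes at least one to $\rho$. A set is therefore self-enforcing exactly when all its active players have $G_i<0$. Finally, $p_i(t)^\top x$ is the integral of a positive cost under time-invariant dynamics, so $p_i$ is nonincreasing in $t$. Each $G_i$ is thus smallest at $t=0$, and the result follows from Theorem 3 and continuity. ∎

**Remark 4.** The rank hypothesis enters Theorem 3(b) only through a strict solution of (6) and (8). It fails in the simulation of [1], which has 60 inputs and 30 states. One case with dependent columns is still covered. Suppose $B\ge0$ has no zero column, $d^*=\mathbf 1$ at a regular point, and reversing all inputs there gives $G_i<0$ for every player. Take $\nabla\theta$ to be a positive multiple of $\mathbf 1$ for which $\Delta$ is small and positive. Then (6) and (8) hold strictly, and the conclusion of Theorem 3(b) follows.

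### C. Infinite Horizon

For stationary rules, agreement with the linear law near the origin plays the role of the terminal condition.

**Theorem 6.** *Let $T=\infty$ and let $p$ be a simple solution.*

*(a) If no set is self-enforcing at any $x>0$, then every switching equilibrium that equals $d^*$ near the origin equals $d^*$ everywhere.*

*(b) If some set is self-enforcing at some $x>0$ and $\operatorname{rank}B=m<n$, then there is a continuum of switching equilibria that equal $d^*$ near the origin, make the origin asymptotically stable on the whole orthant, and have distinct nonlinear cost functions.*

*Proof.* (a) Repeat the proof of Theorem 3(a) with $Z=\{x:d(x)\ne d^*\}$. The last point $z^*$ exists because $d^*$-trajectories tend to the origin, which has a neighborhood disjoint from $Z$. The remainder of the trajectory from $z^*$, together with the origin, is compact. Since $A_{d^*}$ is Hurwitz, nearby $d^*$-trajectories stay close to it for all time. Steps 1 and 2 therefore apply unchanged. Every $x>0$ is regular, so Step 3 produces a self-enforcing set.

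(b) Being self-enforcing is an open condition on $x$. As $A_{d^*}$ is invertible and $m<n$, we can choose a point $x_0$ satisfying it with $A_{d^*}x_0\notin\operatorname{range}B$. Carry out Steps 1 and 2 of Theorem 3(b) with the flow $\Phi_\sigma=e^{\sigma A_{d^*}}$. Two facts about the unbounded backward tube need checking.

First, each orbit meets $Y$ at most once if $Y$ is small. Transversality excludes a return within some fixed short time. After that time $P_1$ has decreased by a fixed amount, which exceeds its oscillation on a small $Y$.

Second, $\nabla V_i=p_i+O(\varepsilon)$ holds uniformly outside the lens. Indeed, the differential of the coordinate $y(x)$ is $\Pi_y e^{-\sigma A_{d^*}}$, where $\Pi_y$ projects along $A_{d^*}y$ onto the tangent space of $Y$. This is bounded for $\sigma<\eta$, because $A_{d^*}$ is Hurwitz. Moreover, $\Phi_\sigma(\operatorname{supp}\chi)$ leaves every bounded set as $\sigma\to-\infty$. Thus (10) is smooth off the two lens surfaces and equals $P$ near the origin.

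For small $\varepsilon$, the function (10) therefore satisfies (3)–(4). Each closed-loop trajectory crosses the lens at most once, in finite time, and otherwise follows $A_{d^*}$. This gives asymptotic stability, and Lemma 1(a) applies. The costs are distinct by (9). They are nonlinear because they equal $P$ near the origin but not everywhere. ∎

The test ranges over subsets of the inputs. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion can replace it.

**Corollary 7.** *Consider two-player infinite-horizon games with rational data and $\operatorname{rank}B=m<n$, whose algebraic equations have exactly one solution, that solution being simple. It is NP-hard to decide whether a second switching equilibrium agrees with $d^*$ near the origin.*

*Proof.* We reduce from Subset Sum [14], with positive integers $a_1,\dots,a_{m-1}$ and positive integer target $a$. Let $n=m+1$ and
$$\dot x_k=-x_k+x_n+u_k,\quad|u_k|\le x_n\quad(k\le m),\qquad\dot x_n=-x_n .$$
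Player 2 owns input $m$, and player 1 owns the rest. Put $\alpha_k=\beta_k=a_k$ for $k<m$, and $\alpha_m=a-\frac12$, $\beta_m=a+\frac12$. The owner of input $k$ has state weight $1$ on $x_k$ and input weight $r_k=-1-\alpha_k$. The other player has weight $\beta_k$ on $x_k$. Both have weight $1+\sum_k|r_k|$ on $x_n$, so Assumption 1 holds.

In any solution, the first $m$ entries of $p_i$ equal those of $s_i$. The input gradients are therefore $-\alpha_k$, so the solution is unique and simple, with $d^*=\mathbf 1$. We get $g_{ik}=2\alpha_kx_n$ for the owner of input $k$ and $g_{ik}=-2\beta_kx_n$ for the other player.

As in Corollary 5, $S$ is self-enforcing exactly when all its active players have $G_i<0$. This means that $m\in S$ and
$$a-\tfrac12<\sum_{k\in S\setminus\{m\}}a_k<a+\tfrac12 .$$
Theorem 6 completes the reduction. ∎

## V. Example: Two-Region Pollution Game

The equilibria constructed above are small perturbations of the linear one. We now show that the difference in cost can be arbitrarily large. Let $x_1,x_2$ be pollution stocks fed by a decaying source $x_3$:
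$$\dot x_i=-x_i+(1+\beta)x_3+u_i,\quad|u_i|\le x_3\quad(i=1,2),\qquad\dot x_3=-x_3 .$$
Player $i$, with opponent $j$, has running cost
$$x_i+Hx_j+3x_3+ru_i,\qquad H>2,\quad r\in\{-2,1\}.$$
Emission is profitable for $r=-2$ and costly for $r=1$. We take $\beta=0$ if $T<\infty$ and $\beta=1/(2H)$ if $T=\infty$. Assumption 1 holds, and for $T=\infty$ all admissible trajectories tend to zero.

Let $\kappa(t)=1-e^{t-T}$, with $\kappa=1$ for $T=\infty$. Whatever the gains, the entries of $p_i$ on $x_i$ and $x_j$ are $\kappa$ and $H\kappa$. The input gradient $r+\kappa$ never vanishes, so the equations of [1] have exactly one solution, and it is simple. Both players emit ($u_i=x_3$) if $r=-2$, and both abate ($u_i=-x_3$) if $r=1$. In the second case the linear equilibrium minimizes both costs simultaneously.

By Remark 2, a self-enforcing set exists exactly where $(H+1)\kappa>2$ for $r=-2$, and exactly where $(H-1)\kappa>1$ for $r=1$. For finite $T$, Theorem 3 shows that the linear equilibrium is the only switching equilibrium if and only if
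$$T\le\log\frac{H+1}{H-1}\quad(r=-2),\qquad T\le\log\frac{H-1}{H-2}\quad(r=1).$$

The next result uses a threshold on the total stock, a device in the spirit of [7].

**Theorem 8.** *Let $H\ge30$ and $T\in[4H+1,\infty]$, and start from $x(0)=(0,0,1)^\top$.*

*(a) For $r=-2$, the linear equilibrium costs each player at least $H$, while some switching equilibrium costs each at most $8$.*

*(b) For $r=1$, the linear equilibrium costs each player at most $3$, while some switching equilibrium costs each at least $H/2$.*

*Each of these switching equilibria has one switching surface, and is stationary if $T=\infty$.*

*Proof.* Write $a_i=1+u_i/x_3\in[0,2]$ for the emission levels, and put $\psi(t)=r+(1+H)\kappa(t)$. For $t\le T-1$ we have $\psi(t)\ge H/2$. If both players use the level $a(t)$ from the given initial state, each pays
$$\int_0^Te^{-t}\big[\,3-r+(1+H)\beta\kappa(t)+\psi(t)a(t)\,\big]\,dt, \tag{11}$$
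where $0\le(1+H)\beta\kappa<1$.

Let $a^*\in\{0,2\}$ be the level of the linear equilibrium, and let $a'=2-a^*$. Put $\delta=1/H$, and let $\alpha=\delta$ if $T<\infty$ and $\alpha=0$ if $T=\infty$. For a threshold $M\in(0,4]$, let both players use $a'$ where
$$x_1+x_2+(\alpha t-M)x_3<0,$$
and $a^*$ elsewhere. On the closure of this region in $\Omega$ we have $x_3>0$. There the function $\theta=(x_1+x_2)/x_3+\alpha t-M$ satisfies $\dot\theta=\delta+a_1+a_2>0$, so this is a switching rule.

From a point with $\theta<0$, the closed loop reaches the surface at time $\tau=t-\theta/v$, where $v=\delta+2a'$. We have $\tau-t\le M/v$, and for finite $T$ also $\tau\le M/\delta\le T-1$. The costs equal $P_i$ outside the region, and inside it they are
$$V_i=P_i+(a'-a^*)\,x_3\int_t^\tau e^{t-t'}\psi(t')\,dt' .$$
They are continuous, satisfy (3) and tend to zero with $x$. By Lemma 1(a), it remains to check the sign, inside the region, of
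$$r+\partial_{x_i}V_i=r+\kappa(t)-(a'-a^*)\,e^{t-\tau}\psi(\tau)/v . \tag{12}$$

(a) Here $a^*=2$ and $v=\delta$. Take $M=\delta\log H$. Then $e^{t-\tau}\ge1/H$, so (12) is at least $H-2>0$, as (4) requires for abatement. From the given initial state, $\tau=\log H$. Since $\psi\le H$, the cost (11) is at most $6+2He^{-\tau}=8$. For the linear equilibrium, the bracket in (11) is positive everywhere and at least $H+5$ on $[0,\log H]$. Its cost is thus at least $(H+5)(1-1/H)\ge H$.

(b) Here $a^*=0$ and $v=4+\delta$. Take $M=4$. Then $\tau-t<1$, so (12) is at most $2-H/(5e)<0$, as (4) requires for emission. From the given initial state, $\tau=4/(4+\delta)>0.9$, so (11) is at least $H(1-e^{-\tau})\ge H/2$. For the linear equilibrium, (11) is at most $3$. ∎

## VI. Conclusions

For simple solutions and independent inputs, the absence of self-enforcing sets is exactly the condition under which the finite-horizon equations of [1] describe all switching equilibria. In pollution games satisfying these hypotheses, it fails as soon as the linear equilibrium switches once. The infinite-horizon converse of [1] does not extend from constant gains to switching rules, and the omitted equilibria can differ in cost by an arbitrary factor in either direction.

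Our uniqueness statements concern bang-bang rules with transversal surfaces. They do not cover singular inputs, sliding modes or solutions that are not simple. For dependent input columns, the absence of self-enforcing sets remains sufficient for uniqueness, but we have not obtained an exact test. Determining the full set of equilibrium costs when uniqueness fails also remains open.
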